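# A Short Derivation of the Fisher Information Matrix and Its Asymptotics in a Non-AWGN Model for Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Balan's theorem on the Fisher information matrix of the measurements $y_k=|\langle x,f_k\rangle+\mu_k|^2$, where $x\in\mathbb C^n$ and the $\mu_k$ are i.i.d. $\mathbb C\mathcal N(0,\rho^2)$ with known $\rho>0$. The proof covers the exact formula and both the low and the high signal-to-noise regimes. One conditional expectation gives the formula. Three applications of the Cauchy-Schwarz inequality then give the two regimes, with explicit error bounds. No asymptotic expansion of a Bessel function and no passage to the limit in a Bessel integral is needed.**

## I. Introduction

*Phase retrieval* asks for a vector $x\in H=\mathbb C^n$ given the magnitudes of its coefficients $\langle x,f_k\rangle$ in a spanning set, or *frame*, $\mathcal F=\{f_1,\dots,f_m\}$. We use the standard scalar product, linear in the first argument. The frame is *phase retrievable* when these magnitudes determine every $x$ up to a unimodular factor [5]. For additive white Gaussian noise (AWGN) on the squared magnitudes, the Fisher information and the Cramér-Rao lower bound (CRLB) were found in [3], [6]. Here the noise enters before the magnitude is taken:

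$$y_k=|\langle x,f_k\rangle+\mu_k|^2,\qquad 1\le k\le m. \tag{1.1}$$

The real and imaginary parts of $\mu_1,\dots,\mu_m$ are independent $\mathcal N(0,\rho^2/2)$ variables, and $\rho>0$ is known.

Balan [2, Theorem 2.3] writes the Fisher information matrix of (1.1) as a sum of rank-one matrices. Their weights are values of a Bessel integral $G_2(a)$ at the signal-to-noise ratios (SNR) $a=|\langle x,f_k\rangle|^2/\rho^2$. His theorem also gives the two limiting forms of the matrix, which correspond to $G_2(a)\sim a$ at zero and $G_2(a)\to\frac12$ at infinity. The proof in [2] expands the outer product of the score and cancels the cross terms by integrating a Bessel series term by term. It then inserts approximations of $I_0$ and $I_1$ into the integral, without estimating the remainders. At high SNR the leading term cancels, so this method requires the next order.

The shortest route we know to the formula alone comes from magnetic resonance imaging. Independent centered scores are uncorrelated, so the chain rule reduces the matrix to the information in one Rician measurement (see [8] and, recently, [10, §3.4.2]). We borrow this reduction. It leaves the scalar weight to be analyzed: the weight is evaluated numerically in [10], and Idier and Collewet [7] establish several of its properties, chiefly that it is increasing.

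Our simplification concerns this weight. We identify $G_2(a)$ as the variance of the conditional mean of the in-phase noise given the measurement, and prove in a few lines that

$$\frac{a}{1+2a}\le G_2(a)\le\min\Big(a,\frac12\Big),\qquad a>0. \tag{1.2}$$

The ratio of the two sides tends to $1$ at zero and at infinity, so no asymptotic analysis remains to be done.

The tools are classical. Writing a score as a conditional expectation is Fisher's identity (see [9]). The bound $\frac12$ is an instance of the data processing inequality [13]. The lower bound is an instance of the mean-variance bound on Fisher information [11, (21)], and bounds of that type are plotted for the Rician model in [12]. We claim no priority for the scalar inequalities taken separately. The contribution is a short, complete proof of the whole theorem from them. That proof occupies Section II and uses none of the results just cited. Sections III–V recover the consequences drawn in [2].

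## II. Fisher Information Matrix

We keep the real coordinates of [2]. Let $\mathbf j(x)\in\mathbb R^{2n}$ stack the real and imaginary parts of $x$, and let $J$ be the matrix with $J\mathbf j(x)=\mathbf j(ix)$. Set

$$\xi=\mathbf j(x),\qquad \varphi_k=\mathbf j(f_k),\qquad \Phi_k=\varphi_k\varphi_k^T+J\varphi_k\varphi_k^TJ^T .$$

The SNR of the $k$-th measurement and its gradient are

$$a_k=\frac{|\langle x,f_k\rangle|^2}{\rho^2}=\frac{\langle\Phi_k\xi,\xi\rangle}{\rho^2},\qquad \nabla_\xi a_k=\frac{2}{\rho^2}\Phi_k\xi . \tag{2.3}$$

Since $\Phi_k$ is positive semidefinite, $a_k=0$ implies $\Phi_k\xi=0$. With $p(y;\xi)$ the likelihood of (1.1), the Fisher information matrix is

$$\mathbb I(\xi)=\mathbb E[gg^T],\qquad g=\nabla_\xi\log p(y;\xi).$$

Of the modified Bessel functions we need only the two standard definitions ([1], (9.6.19) and (9.6.10)):

$$I_\nu(2r)=\frac1{2\pi}\int_0^{2\pi}e^{2r\cos\theta}\cos(\nu\theta)\,d\theta=\sum_{j\ge0}\frac{r^j}{j!}\,\frac{r^{j+\nu}}{(j+\nu)!},\qquad \nu=0,1. \tag{2.4}$$

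Either one shows that $I_0'=I_1$. For $a>0$ the weights in [2] are

$$G_1(a)=\frac{e^{-a}}{a}\int_0^\infty\frac{I_1^2(2\sqrt{at})}{I_0(2\sqrt{at})}\,te^{-t}\,dt,\qquad G_2(a)=a\,(G_1(a)-1). \tag{2.5}$$

The substitution $u=2\sqrt{at}$ gives the equivalent form $G_1(a)=\frac{e^{-a}}{8a^3}\int_0^\infty \frac{I_1^2(u)}{I_0(u)}u^3e^{-u^2/(4a)}du$.

Consider first a single measurement with SNR $a$. The noise is rotation invariant, so after division by $\rho^2$ the measurement has the law of

$$Y=|\sqrt a+U+iV|^2=a+2\sqrt a\,U+U^2+V^2,$$

where $U,V$ are independent $\mathcal N(0,\frac12)$. The variables $U,U^2,V^2$ are uncorrelated and each has variance $\frac12$. Hence

$$\mathbb E[Y]=1+a,\qquad \operatorname{Var}(Y)=1+2a,\qquad \mathbb E[UY]=\sqrt a . \tag{2.6}$$

Write $\sqrt a+U+iV=\sqrt Y e^{i\Theta}$. In the coordinates $w=\sqrt t\,e^{i\theta}$ the area element is $\frac12dt\,d\theta$. The Gaussian density $\frac1\pi e^{-|w-\sqrt a|^2}$ therefore gives the densities of $(Y,\Theta)$ and of $Y$:

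$$q_a(t,\theta)=\frac1{2\pi}e^{-t-a+2\sqrt{at}\cos\theta},\qquad p_a(t)=e^{-t-a}I_0(2\sqrt{at}). \tag{2.7}$$

By the series in (2.4), $p_a(t)$ is positive and smooth in $a$, including at $a=0$. Denote the scalar score by $s_a(t)=\partial_a\log p_a(t)$.

**Lemma 2.1:** Let $a>0$ and $\hat U=\mathbb E[U\mid Y]$. Then

$$s_a(Y)=\frac{\hat U}{\sqrt a},\qquad \mathbb E[\hat U]=0,\qquad \mathbb E[\hat U^2]=G_2(a).$$

*Proof.* We have $\sqrt a+U=\sqrt Y\cos\Theta$. Conditioning on $Y$ with (2.7) and (2.4),

$$\sqrt a+\hat U=\sqrt Y\,\frac{I_1}{I_0}\big(2\sqrt{aY}\big). \tag{2.8}$$

Differentiating $\log p_a$ shows that the right side equals $\sqrt a\,(1+s_a(Y))$, which is the first claim. Next, $\mathbb E[\hat U]=\mathbb E[U]=0$. Finally, squaring (2.8) and taking expectations gives $a+\mathbb E[\hat U^2]=aG_1(a)$. □

**Lemma 2.2:** The inequalities (1.2) hold for every $a>0$.

*Proof.* We apply the Cauchy-Schwarz inequality three times.

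(i) Applied conditionally on $Y$, it gives $G_2(a)=\mathbb E[\hat U^2]\le\mathbb E[U^2]=\frac12$.

(ii) By (2.6), $\operatorname{Cov}(\hat U,Y)=\mathbb E[UY]=\sqrt a$. Hence $a\le G_2(a)\,(1+2a)$.

(iii) Put $c_j=r^j/j!$ in (2.4). Then

$$I_1^2=\Big(\sum_{j\ge0}c_jc_{j+1}\Big)^2\le\sum_{j\ge0}c_j^2\,\sum_{j\ge1}c_j^2=I_0\,(I_0-1).$$

Inserting this in (2.5),

$$aG_1(a)\le\int_0^\infty t\,\big(p_a(t)-e^{-t-a}\big)\,dt=1+a-e^{-a}.$$

Thus $G_2(a)\le1-e^{-a}\le a$. □

We can now state the theorem of [2], with each approximation replaced by a two-sided bound. Sums over $k$ run over the indices with $a_k>0$, and matrix inequalities are between quadratic forms. As in [4], let

$$\mathcal R(\xi)=\sum_k\Phi_k\xi\xi^T\Phi_k,\qquad \mathcal S(\xi)=\sum_k\frac{\Phi_k\xi\xi^T\Phi_k}{\langle\Phi_k\xi,\xi\rangle}.$$

Write $a_{\min}$ and $a_{\max}$ for the least and the greatest of $a_1,\dots,a_m$.

**Theorem 2.3:** In the model (1.1), for any $f_1,\dots,f_m\in\mathbb C^n$, $\rho>0$ and $\xi\in\mathbb R^{2n}$,

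$$\mathbb I(\xi)=\frac4{\rho^4}\sum_k\big(G_1(a_k)-1\big)\,\Phi_k\xi\xi^T\Phi_k=\frac4{\rho^2}\sum_kG_2(a_k)\,\frac{\Phi_k\xi\xi^T\Phi_k}{\langle\Phi_k\xi,\xi\rangle}. \tag{2.9}$$

1) *Low SNR.* As $a\to0$, $G_1(a)\to2$ and $G_2(a)/a\to1$. For every $\xi$,

$$\frac{1}{1+2a_{\max}}\cdot\frac4{\rho^4}\mathcal R(\xi)\ \le\ \mathbb I(\xi)\ \le\ \frac4{\rho^4}\mathcal R(\xi). \tag{2.10}$$

In particular $\mathbb I(\xi)\approx\frac4{\rho^4}\mathcal R(\xi)$ when $a_{\max}\ll1$.

2) *High SNR.* As $a\to\infty$, $G_2(a)\to\frac12$ and $G_1(a)=1+\frac1{2a}+O(a^{-2})$. For every $\xi$,

$$\frac{2a_{\min}}{1+2a_{\min}}\cdot\frac2{\rho^2}\mathcal S(\xi)\ \le\ \mathbb I(\xi)\ \le\ \frac2{\rho^2}\mathcal S(\xi). \tag{2.11}$$

In particular $\mathbb I(\xi)\approx\frac2{\rho^2}\mathcal S(\xi)$ when $a_{\min}\gg1$.

*Proof.* The likelihood is $p(y;\xi)=\prod_{k=1}^m\rho^{-2}p_{a_k}(y_k/\rho^2)$. By (2.3) and the chain rule,

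$$g=\frac2{\rho^2}\sum_k s_{a_k}(y_k/\rho^2)\,\Phi_k\xi ,$$

where the indices with $a_k=0$ drop out because $\Phi_k\xi=0$. The scalars $s_{a_k}(y_k/\rho^2)$ are independent. By Lemma 2.1 they have mean zero and variance $G_2(a_k)/a_k=G_1(a_k)-1$. This proves (2.9).

Lemma 2.2 gives

$$\frac1{1+2a}\le G_1(a)-1\le1,\qquad \frac{2a}{1+2a}\le2G_2(a)\le1 .$$

The scalar statements in 1) and 2) follow at once. Applying these bounds to each positive semidefinite summand in (2.9) gives (2.10) and (2.11). □

## III. The identifiability problem

Let $\mathcal F$ be a frame with upper bound $B$, so that $\sum_k|\langle x,f_k\rangle|^2\le B\|x\|^2$. Then $a_{\max}\le B\|\xi\|^2/\rho^2$, and (2.10) yields

$$\frac{4}{\rho^2(\rho^2+2B\|\xi\|^2)}\,\mathcal R(\xi)\le\mathbb I(\xi)\le\frac4{\rho^4}\,\mathcal R(\xi). \tag{3.12}$$

On the ball $B\|\xi\|^2\le10\rho^2$ the left coefficient is at least $4/(21\rho^4)$. This slightly improves the constant $0.16/\rho^4$ of [2, Lemma 3.3], and it avoids the monotonicity and concavity properties invoked there. We combine (3.12) with a known fact about frames.

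**Theorem 3.1 ([3]; see also [4, Theorems 3.4 and 4.2]):** A frame $\mathcal F$ is phase retrievable if and only if $\operatorname{rank}\mathcal R(\xi)=2n-1$ for all $\xi\ne0$. In that case there is $\gamma>0$ with $\mathcal R(\xi)\ge\gamma\,(\|\xi\|^2I-J\xi\xi^TJ^T)$ for all $\xi$.

**Theorem 3.2:** For a frame $\mathcal F$ with upper bound $B$ and any $\rho>0$, these conditions are equivalent:

1) $\mathcal F$ is phase retrievable;
2) $\operatorname{rank}\mathbb I(\xi)=2n-1$ for all $\xi\neq0$;
3) for some $c>0$ and all $\xi$,
$$\mathbb I(\xi)\ge\frac{c}{\rho^2(\rho^2+2B\|\xi\|^2)}\,\big(\|\xi\|^2I-J\xi\xi^TJ^T\big).$$

*Proof.* By (3.12), $\mathbb I(\xi)$ and $\mathcal R(\xi)$ have the same kernel, so Theorem 3.1 gives $1\Leftrightarrow2$. The same two facts give $1\Rightarrow3$ with $c=4\gamma$. Under 3), $\mathbb I(\xi)$ has rank at least $2n-1$ for $\xi\ne0$. It annihilates $J\xi$, since $\langle\Phi_k\xi,J\xi\rangle=0$ for every $k$. Thus $3\Rightarrow2$. □

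The factor $\|\xi\|^2$ in front of $I$ does not appear in [2, (3.31)]. It is needed because $\mathbb I(0)=0$.

## IV. Other exponents

Suppose that $z_k=|\langle x,f_k\rangle+\mu_k|^p$ is observed, for a known $p\ne0$. The map $y_k\mapsto z_k=y_k^{p/2}$ is a diffeomorphism of $(0,\infty)$ whose Jacobian does not involve $\xi$. The score $g$ is therefore unchanged, and Theorems 2.3 and 3.2 hold as stated.

## V. The Cramér-Rao Lower Bound

For completeness we derive the bound of [2, Theorem 5.1] by the usual covariance argument. To fix the global phase, choose a unit vector $\zeta_0\in\mathbb R^{2n}$ and set

$$\Omega=\{\xi:\ \langle\xi,\zeta_0\rangle>0,\ \langle\xi,J\zeta_0\rangle=0\},\qquad \Pi=I-J\zeta_0\zeta_0^TJ^T .$$

The set $\Omega$ is open in the range of the orthogonal projection $\Pi$.

**Theorem 5.1:** In the model (1.1), let $\omega(y)$ be an estimator that is unbiased on $\Omega$. At every $\xi\in\Omega$ where $\omega$ has a finite second moment,

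$$\operatorname{Cov}[\omega]\ge(\Pi\,\mathbb I(\xi)\,\Pi)^\dagger,\qquad \mathbb E\|\omega-\xi\|^2\ge\operatorname{trace}\,(\Pi\,\mathbb I(\xi)\,\Pi)^\dagger, \tag{5.13}$$

where $\dagger$ is the Moore-Penrose inverse. If the second moment is infinite, the second bound holds trivially.

*Proof.* From (2.4), $1\le I_0(u)\le e^u$ for $u\ge 0$, and $|s_a(t)|\le1+t$. So for $\xi'$ near $\xi$, the ratio $\|\nabla_{\xi'}p(y;\xi')\|/p(y;\xi)$ is at most $C\exp(C\sum_{k=1}^m\sqrt{y_k})$ for a constant $C$. This bound is square integrable under $p(\cdot\,;\xi)$. We may therefore differentiate the unbiasedness relation along $\Omega$ under the integral sign, which gives $\mathbb E[\omega g^T]\,\Pi=\Pi$.

Put $M=\Pi\,\mathbb I(\xi)\,\Pi$, so that $M^\dagger=\Pi M^\dagger\Pi$. Since $\mathbb E[g]=0$,

$$0\le\operatorname{Cov}[\omega-M^\dagger g]=\operatorname{Cov}[\omega]-2M^\dagger+M^\dagger MM^\dagger=\operatorname{Cov}[\omega]-M^\dagger .$$

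Taking the trace gives the second bound. □

## VI. Conclusion

In the model (1.1), the weight $G_2(a)$ is the part of the normalized in-phase noise variance that the measurement explains. This identity gives the Fisher information matrix. The elementary bounds $\frac a{1+2a}\le G_2(a)\le\min(a,\frac12)$ then give both of its limiting forms, and show that each of them is an upper bound at every SNR.
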